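\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\spca}{\textnormal{\textsc{spca}}}
\newcommand{\clique}{\textnormal{\textsc{clique}}}
\newcommand{\sse}{\textnormal{\textsc{sse}}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mE}{\mathbf E}
\newcommand{\mI}{\mathbf I}
\newcommand{\mR}{\mathbf R}
\newcommand{\mW}{\mathbf W}
\newcommand{\xx}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\dd}{\mathbf d}
\newcommand{\problem}[3]{\begin{center}\fbox{\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] #1
\item[Input:] #2
\item[Question:] #3
\end{description}\end{minipage}}\end{center}}

\title{The NP-Hardness Threshold of Sparse PCA on Graphs is $3/\sqrt2$}
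\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sparse PCA on adjacency matrices, with a fixed target variance $M$, is
solvable in polynomial time if $M\le3/\sqrt2$ and is NP-complete if
$M>3/\sqrt2$. Above the threshold there is no FPTAS unless P=NP. Under the
Small-Set Expansion Hypothesis we also determine how much of the variance can
be recovered efficiently. The answer is given by spectral radii of universal
covers, and it is $2\sqrt{M-1}$ for integers $M\ge3$.
\end{abstract}

\section{Introduction}

Principal components analysis (PCA), which goes back to Pearson~\cite{P},
seeks a unit vector $\vv$ maximizing the variance $\vv\T\mA\vv$. Sparse PCA
allows $\vv$ only $r$ non-zero entries, so that the answer involves just a few
of the variables. Magdon-Ismail~\cite{MI} proved that this problem is NP-hard,
and excluded a fully polynomial time approximation scheme (FPTAS), by taking
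$\mA$ to be the adjacency matrix of a graph: a $k$-sparse unit vector reaches
variance $k-1$ exactly when there is a $k$-clique. In that reduction the
variance has to grow with the input, because cliques of fixed size are easy to
find. We ask how much variance hardness really needs. For general matrices the
question is empty, since they can be rescaled. For graphs, each real algebraic
number $M>0$ defines its own problem.
\problem{$\spca_M$ (sparse PCA on graphs at variance $M$)}
{A graph $G$ with adjacency matrix $\mA$; a sparsity $r\ge1$.}
{Is $\vv\T\mA\vv\ge M$ for some unit vector $\vv$ with $\|\vv\|_0\le r$?}
Equivalently, does $G$ have a subgraph with at most $r$ vertices and spectral
radius at least $M$? We show that the complexity changes at exactly
\[
M_*=3/\sqrt2=2.1213\ldots
\]
The problem is in P for $M\le M_*$ (Theorem~\ref{thm:P}). For every $M>M_*$ it
is NP-complete, with a gap that excludes an FPTAS (Theorem~\ref{thm:NP}).
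These two results are unconditional. Assuming the Small-Set Expansion
Hypothesis, we go on to find the best variance that an efficient algorithm can
guarantee (Theorem~\ref{thm:curve} and Corollary~\ref{cor:final}).

Since~\cite{MI}, Chan, Papailiopoulos and Rubinstein~\cite{CPR} have shown for
positive semidefinite inputs that some constant approximation factor is
NP-hard, and that every constant factor is hard under the Small-Set Expansion
Hypothesis; see~\cite{THZ} for recent bounds on related sparse norms. Those
results allow weighted matrices and do not decide $\spca_M$. The closest work
is in spectral graph theory. Connected graphs of spectral radius at most
$\sqrt{2+\sqrt5}=2.058\ldots$ are classified~\cite{BN}, and every larger
number is a limit of spectral radii~\cite{Sh}. Jiang and
Polyanskii~\cite{JP} proved that ``spectral radius at most $M$'' is described
by finitely many forbidden subgraphs exactly when $M<\sqrt{2+\sqrt5}$ and $M$
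avoids a sequence found by Hoffman~\cite{Hof}. So a search over subgraphs of
bounded size stops working before $M_*$. The constant $M_*$ appears in the
theorem of Woo and Neumaier~\cite{WN} on the shapes of graphs of smaller
spectral radius. Such graphs can have arbitrarily many branch vertices, and our
algorithm does not use their classification. A discrete analogue of our
threshold is that a smallest subgraph of minimum degree $d$ is easy to find
for $d\le2$ and hard for $d\ge3$~\cite{APPSS}. We know of no earlier study of
$\spca_M$.

\medskip\noindent
{\bf Notation.}
Graphs are finite and simple unless we say otherwise. A graph $G$ has $|G|$
vertices, adjacency matrix $\mA_G$ and spectral radius $\lambda(G)$. If $G$ is
connected, its \emph{Perron vector} is its positive unit top eigenvector. A
vertex set $S$ induces the subgraph $G[S]$, which has $e(S)$ edges, and
$\opt(G,r)=\max_{|S|\le r}\lambda(G[S])$. For $M>2$ we write
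$M=\theta+1/\theta$ with $\theta>1$, so that
\[
M\le M_*\iff\theta^2\le2\iff M\le3/\theta .
\]
A graph $F$ \emph{folds into} $G$ if there is a homomorphism $F\to G$ that is
injective on the neighbors of each vertex. Constants, including implied ones,
may depend on $M$.

\section{Polynomial Algorithm for $M\le3/\sqrt2$}

Call $S$ a \emph{witness} if $\lambda(G[S])\ge M$. A smallest witness can be
large and have many branch vertices. We will show that one of the smallest
witnesses is nevertheless joined to the rest of $G$ by a bounded number of
edges, which can be guessed. We need two lemmas. The first is standard
(compare \cite{Hof,JP}).

\begin{lemma}\label{lem:fold}
If $F$ folds into $G$ with image $S$, then $\lambda(G[S])\ge\lambda(F)$. A
connected graph with more edges than vertices has spectral radius at least
$M_*$.
\end{lemma}
\begin{proof}
Let $\pi$ be the folding and $\mathbf y$ a unit top eigenvector of $F$. Put
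$x_v=(\sum_{\pi(u)=v}y_u^2)^{1/2}$. The edges of $F$ over any one edge of $G$
form a matching, so Cauchy--Schwarz gives $\xx\T\mA_G\xx\ge\lambda(F)$.

For the second claim, delete leaves until none is left. The remaining graph
has minimum degree at least two and a vertex of degree at least three. Hence
the tree made of three paths of length $L$ with a common end folds into it,
for every $L$. On this tree, the vector equal to $2^{-i/2}$ at distance $i$
from the center has Rayleigh quotient tending to $6\sqrt2/4=M_*$.
\end{proof}

A tree with exactly four leaves has a \emph{central path}: the path between
its two vertices of degree three, or its single vertex of degree four.

\begin{lemma}\label{lem:dip}
Let $M\le M_*$. There is a constant $c\ge1$ with the following property. Let
$T$ be a tree with exactly four leaves and $\lambda(T)<M$, and let $\xx>0$
satisfy $\mA_T\xx\le M\xx$ entrywise. If $x_v\le\mu$ at each leaf, then
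$x_v\le c\mu$ at some vertex of the central path.
\end{lemma}
\begin{proof}
The vector equal to $2$ on the central path and $1$ on its four neighbors
shows that $\lambda(T)\ge2$. So $M>2$. Put $\kappa=1/(1-\theta^{-2})$ and, for
adjacent $u,v$, put $\nabla(u,v)=x_v-x_u/\theta$. If $u,v,w$ is a path, then
$x_u+x_w\le Mx_v$ says that $\nabla(v,w)\le\theta\nabla(u,v)$. Consequently,
along any path $v_0,v_1,\ldots$ with $\nabla(v_0,v_1)\le\epsilon$, where
$\epsilon\ge0$,
\begin{equation}\label{eq:grow}
\nabla(v_{i-1},v_i)\le\theta^{i-1}\epsilon,\qquad
x_{v_i}\le\theta^{-i}x_{v_0}+\kappa\theta^{i-1}\epsilon .
\end{equation}

Consider a path $u_0,\ldots,u_L$ that ends at a leaf. The inequality
$x_{u_{L-1}}\le Mx_{u_L}$ gives both $\theta\nabla(u_{L-1},u_L)\ge-\mu$ and
$\nabla(u_L,u_{L-1})\le\theta\mu$. The first implies
$\nabla(u_0,u_1)\ge-\theta^{-L}\mu$. The second, with \eqref{eq:grow} for the
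reversed path, implies $x_{u_0}\le2\kappa\theta^L\mu$. Therefore
\begin{equation}\label{eq:arm}
\nabla(u_0,u_1)\ge-\min\{\mu,\ 2\kappa\mu^2/x_{u_0}\}.
\end{equation}

Let $v_0,\ldots,v_d$ be the central path. We may assume $x_{v_0}>\mu$. If
$d=0$, the four numbers $\nabla(v_0,\cdot)$ sum to at most
$(M-4/\theta)x_{v_0}\le-x_{v_0}/\theta$, and \eqref{eq:arm} gives
$x_{v_0}\le4\theta\mu$.

If $d\ge1$, the three numbers $\nabla(v_0,\cdot)$ sum to at most
$(M-3/\theta)x_{v_0}\le0$. By \eqref{eq:arm}, we can use \eqref{eq:grow} on
the central path with $\epsilon=4\kappa\mu^2/x_{v_0}$. Let $j\ge1$ be least
with $\theta^j\ge x_{v_0}/\mu$, so that $\theta^{j-1}\epsilon\le4\kappa\mu$.
If $j\le d$, then $x_{v_j}\le(1+4\kappa^2)\mu$. If $j>d$, let $w,w'$ be the
neighbors of $v_d$ off the central path. The inequality
$x_{v_{d-1}}+x_w+x_{w'}\le Mx_{v_d}$ rearranges to
\[
x_{v_d}/\theta\le\theta\nabla(v_{d-1},v_d)-\nabla(v_d,w)-\nabla(v_d,w')
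\le(4\kappa+2)\mu .
\]
In every case $c=9\kappa^2$ suffices.
\end{proof}

\begin{theorem}[Bounded boundary]\label{thm:boundary}
Let $1<M\le M_*$. There is a constant $b(M)$ such that, if a graph $G$ of
maximum degree at most four has a witness, then some smallest witness has at
most $b(M)$ edges to the rest of $G$.
\end{theorem}
\begin{proof}
Let $r_0$ be the size of a smallest witness and let $o$ be a vertex of one.
Smallest witnesses are connected. Among all vectors with $x_o=1$ and at most
$r_0$ non-zero entries, choose $\xx$ to maximize
\[
Q(\xx)=\xx\T(\mA_G-M\mI)\xx .
\]
The maximum exists because $Q$ is negative definite on every set of fewer than
$r_0$ coordinates. We may take $\xx\ge0$. A multiple of the Perron vector of
our witness is feasible, so $Q(\xx)\ge0$. Thus the support $S$ of $\xx$ is a
smallest witness. By optimality,
\begin{equation}\label{eq:eig}
(\mA_G\xx)_v=Mx_v\qquad(v\in S\setminus\{o\}).
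\end{equation}
Let $U$ be the set of vertices in $S\setminus\{o\}$ that have a neighbor
outside $S$. It suffices to bound $|U|$. Assume $U\ne\emptyset$ and let
$\mu=\max_{u\in U}x_u$.

\emph{An exchange inequality.}
If $Y\subseteq S\setminus\{o\}$, $U'\subseteq U\setminus Y$ and
$|U'|\le|Y|$, then
\begin{equation}\label{eq:exchange}
\frac1M\sum_{u\in U'}x_u^2\ \le
\sum_{v\in Y,\ w\in S\setminus Y,\ v\sim w}x_vx_w .
\end{equation}
Indeed, by \eqref{eq:eig}, setting $\xx$ to zero on $Y$ lowers $Q$ by exactly
the right side. Now let each $u\in U'$ choose a neighbor outside $S$ and add
$x_u/M$ to the entry there. A vertex chosen by the set $U''$ raises $Q$ by at
least $(\sum_{u\in U''}x_u)^2/M$, so the total gain is at least the left side.
The new vector is feasible, which proves \eqref{eq:exchange}.

Take $U'=\{u\}$ with $x_u=\mu$, and $Y=\{v\}$ with $v\ne u$. Then
\eqref{eq:eig} and \eqref{eq:exchange} give $\mu^2/M\le Mx_v^2$. Hence
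\begin{equation}\label{eq:floor}
x_v\ge\mu/M\qquad(v\in S\setminus\{o\}).
\end{equation}

\emph{A cheap cut.}
Let $c$ be as in Lemma~\ref{lem:dip}, fix an integer $q>6M^4c^2$, and suppose
that $|U|\ge100q$. The graph $G[S]-o$ has at most four components, so one of
them, $J$, contains at least $25q$ vertices of $U$. Since $\lambda(J)<M\le
M_*$, Lemma~\ref{lem:fold} shows that $J$ consists of a spanning tree $T$ and
at most one extra edge. Let $T_U$ be the smallest subtree of $T$ containing
the vertices of $U$ in $J$. All its leaves are in $U$.

Call $v$ \emph{high} if $x_v>c\mu$. No vertex of $U$ is high. At most three
edges of $T_U$ leave any connected set of high vertices of $T_U$. Otherwise,
continuing four such edges to leaves would give a tree with four leaves and an
entirely high central path, contrary to Lemma~\ref{lem:dip}. Contract each
maximal connected set of high vertices in $T_U$. The resulting tree has
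maximum degree at most four. Each of its edges comes from an edge $vw$ with
$v$ not high, and \eqref{eq:eig} gives $x_vx_w\le Mx_v^2\le Mc^2\mu^2$.

Root the contracted tree. A deepest node whose subtree contains at least $q$
vertices of $U$ has at most $4q$ of them in that subtree. Cut this subtree
off, and do so six times in all. The six cut edges split $T$ into seven parts,
each with at least $q$ vertices of $U$. At most four parts contain a neighbor
of $o$, and at most two contain an end of the extra edge. Let $Y$ be a
remaining part. Only cut edges join $Y$ to $S\setminus Y$. Let $U'$ consist of
$q$ vertices of $U$ from another part. Now \eqref{eq:exchange} and
\eqref{eq:floor} give $q\mu^2/M^3\le6Mc^2\mu^2$, a contradiction. So
$|U|<100q$, and $b(M)=400q$ works.
\end{proof}

The algorithm lists all sets of at most six vertices, and the vertex sets of
all components of all graphs obtained from $G$ by deleting at most $b(M)$
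edges (put $b(M)=0$ for $M\le1$). If there is a witness, this list contains a
smallest one. For $M\le1$ a smallest witness is an edge. If some degree is at
least five, a star on six vertices is a witness, since $\sqrt5>M_*$. The other
cases are covered by Theorem~\ref{thm:boundary}. A set $S$ is a witness
exactly when $M\mI-\mA_{G[S]}$ is not positive definite, which is tested in
polynomial time by exact arithmetic in $\mathbb Q(M)$. We have proved the
following, with a large exponent that we have not tried to optimize.

\begin{theorem}[Polynomial time up to $M_*$]\label{thm:P}
For every algebraic $M\le3/\sqrt2$, the problem $\spca_M$ is in P.
\end{theorem}

\section{Reduction from \clique{} for $M>3/\sqrt2$}\label{sec:red}

\problem{\clique}
{A graph $\Gamma$ on $n$ vertices; an integer $2\le k\le n$.}
{Are some $k$ vertices of $\Gamma$ pairwise adjacent?}
Fix $M>M_*$, so that $\theta^2>2$. By adding isolated vertices we may assume
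that $n$ is a large power of two. We first encode $\Gamma$ in a graph of
spectral radius below $M$, in which a clique has a small second-order effect.
We then attach trees that make this effect decide whether $M$ is reached. The
trees must be tuned to an accuracy far finer than the effect of any one of
their vertices. Otherwise a solution could drop some of those vertices and
spend the saved budget elsewhere.

\medskip\noindent{\bf Values of rooted graphs.}
The \emph{value} of a graph $Y$ with root $o$ and $\lambda(Y)<M$ is
\[
g(Y)=\big[(M\mI-\mA_Y)^{-1}\big]_{oo}=\sum_{j\ge0}M^{-j-1}(\mA_Y^j)_{oo}.
\]
An induced subgraph inherits the root, and has value $0$ if it omits the root.
The sum counts closed walks. So values are monotone under taking subgraphs,
and deleting a vertex at distance $d$ from $o$ lowers the value by at least
$M^{-2d-1}$. Put $f(x)=1/(M-x)$.

\begin{lemma}\label{lem:join}
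Form $Y$ by joining a new root to the roots (where present) of disjoint graphs
$Y_i$ with $\lambda(Y_i)<M$, and let $\sigma=\sum_ig(Y_i)$. If $\sigma\ge M$,
then $\lambda(Y)\ge M$. If $\sigma<M$, then $g(Y)=f(\sigma)$ and
\[
M-\lambda(Y)\ge\big(1-\sqrt{\sigma/M}\big)\min_i\big(M-\lambda(Y_i)\big).
\]
\end{lemma}
\begin{proof}
The Schur complement of $M\mI-\mA_Y$ at the new root $o$ is $M-\sigma$. This
gives everything but the last inequality. For a vector $\xx$, let $Q_i$ be the
quadratic form of $M\mI-\mA_{Y_i}$ on its restriction to $Y_i$. At the root
$o_i$ of $Y_i$, Cauchy--Schwarz gives $x_{o_i}^2\le g(Y_i)Q_i$. Hence
$2x_o\sum_ix_{o_i}\le\sqrt{\sigma/M}\,(Mx_o^2+\sum_iQ_i)$, and the inequality
follows.
\end{proof}

To \emph{lengthen} $Y$ by $j$ is to join a new root to the current root $j$
times. This applies the iterate $f^j$ to the value. The identity
\[
\frac{f(x)-1/\theta}{\theta-f(x)}=\theta^{-2}\,\frac{x-1/\theta}{\theta-x}
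\]
shows that $f^j\to1/\theta$ and $(f^j)'=\Theta(\theta^{-2j})$, uniformly on
compact subsets of $[0,\theta)$. The path $P_j$ on $j$ vertices, rooted at an
end, has value $p_j=f^j(0)<1/\theta$. The increments
$\delta_j=p_{j+1}-p_j$ satisfy
\begin{equation}\label{eq:delta}
\delta_j=\Theta(\theta^{-2j}),\qquad
\delta_j=p_jp_{j+1}\delta_{j-1}\le\delta_{j-1}/2 .
\end{equation}

The condition $M>M_*$ lets us branch indefinitely while staying below $M$.
Fix $M_0\in(M_*,M)$, and define $\theta_0$ and $f_0$ from $M_0$. Since
$\theta_0^2>2$, there are constants $w$ and $q\ge1$ with
\[
\max\{1/2,\,1/\theta_0\}<w<\theta_0/2,\qquad f_0^q(2w)\le w .
\]
Form $Y*Y'$ by joining a new root to the roots of $Y$ and $Y'$ and then
lengthening by $q-1$. Its value is $\phi(g(Y)+g(Y'))$, where $\phi=f^q$. On
$[0,2w]$, both $\phi'$ and $\phi''$ lie between positive constants. The
\emph{fan} of $2^h$ rooted graphs combines them by $*$ along a complete binary
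tree of height $h$.

Call $Y$ \emph{tame} if $\lambda(Y)<M_0$ and its value, computed with $M_0$ in
place of $M$, is at most $w$. Then also $g(Y)\le w$. A single vertex is tame,
and Lemma~\ref{lem:join} shows that lengthening and $*$ preserve tameness.

All the numbers we compute lie in the fixed field $\mathbb Q(\theta)$. They
come from inverses of matrices of polynomial size and from compositions of
fractional linear maps, so exact arithmetic on them takes polynomial time.

\begin{lemma}[Encoding a clique]\label{lem:encode}
From $(\Gamma,k)$ one can compute in polynomial time a tame graph $X$, an
integer $r_X$, and numbers $n^{-O(1)}\le\Delta\le a\le2w$ with the following
properties. If $\Gamma$ has a $k$-clique, then some induced subgraph of $X$ on
$r_X$ vertices has value at least $a$. If not, then every induced subgraph on
at most $r_X$ vertices has value at most $a-\Delta$.
\end{lemma}
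\begin{proof}
Take two copies of $\Gamma$, and join $u$ in the first to $v$ in the second
whenever $uv$ is not an edge of $\Gamma$, including when $u=v$. The result
$\Gamma'$ is $n$-regular on $2n$ vertices. Choose integers
$\ell,\ell',L=O(\log n)$ so that each term of $\log n,\ell,\ell',L$ is a
sufficiently large constant multiple of the one before.

\emph{The construction.}
A \emph{core} is the tree $Y*P_L$, where $Y$ is the fan of $n$ single
vertices, called \emph{ports}. The path $P_L$ is the \emph{tail}, and $z$ is
the vertex to which it is attached. Take a core for each vertex $v$ of
$\Gamma'$, lengthen each by $\ell'$, and form the fan of these $2n$ trees,
with root $o$. For each edge $uv$ of $\Gamma'$, connect an unused port of core
$u$ to an unused port of core $v$ by a \emph{link}, a path of $2\ell$ new
vertices. Every port is used once. Call this graph $X_0$. To obtain $X$,
extend the tail of each $v$ in the first copy of $\Gamma$ by one more vertex,
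its \emph{tip}. Put $r_X=|X_0|+k$.

To see that $X$ is tame, replace the middle edge of each link by a diagonal
entry $1$ at each of its ends. Since $2xy\le x^2+y^2$, this increases the
adjacency matrix in the positive semidefinite order, so it cannot lower the
top eigenvalue or the value. Each port is now the root of a path whose value
at $M_0$ is $f_0^{\ell+1}(1)\le w$. The whole graph is built from these paths
and the tails by lengthening and $*$, which proves tameness.

\emph{The resolvent.}
Let $\mR=(M\mI-\mA_{X_0})^{-1}$, so $\|\mR\|_2=O(1)$. Group together the tree
vertices that correspond under the symmetries of the fans, and group link
vertices by their distance from the nearest port. The number of neighbors that
a vertex has in each group depends only on its own group. So the number of
walks of a given length from $z_v$ to $o$ does not depend on $v$. Thus
$\mR_{oz_v}=y$ for all $v$, where $n^{-O(1)}\le y\le O(1)$. We claim that
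\begin{equation}\label{eq:res}
\mR_{z_uz_v}=\alpha\,[u=v]+\beta\,[uv\in E(\Gamma')]+O(\beta/n^3)
\end{equation}
for computable positive $\alpha,\beta=O(1)$ with $\beta\ge n^{-O(1)}$, the
exponent being independent of $L$.

Take the Schur complement of $M\mI-\mA_{X_0}$ onto the union of the cores.
Eliminating a link subtracts $p_{2\ell}$ on the diagonal at its two ports, and
subtracts $\xi=p_1p_2\cdots p_{2\ell}\in[M^{-2\ell},\theta^{-2\ell}]$ between
them. Eliminating the tree above the cores subtracts equal diagonal entries at
the core roots. Between two core roots it subtracts at most
$\sum_{j\ge\ell'}M_0^j/M^{j+1}$. So the restriction of $\mR$ to the cores is
$(\mB-\xi\mW-\mE)^{-1}$, where $\mB$ is block diagonal with identical blocks
$\mB_0$, the matrix $\mW$ describes the matching of the ports, and
$\|\mE\|_2\le\xi^2$ by the choice of $\ell'$. As $\|\mR\|_2=O(1)$ and $\xi$ is
small, $\mB$ is positive definite with $\|\mB^{-1}\|_2=O(1)$. Therefore, in
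spectral norm,
\[
(\mB-\xi\mW-\mE)^{-1}=\mB^{-1}+\xi\,\mB^{-1}\mW\mB^{-1}+O(\xi^2).
\]
By symmetry, the entry $\nu$ of $\mB_0^{-1}$ between $z$ and a port is the
same for all ports. The matrix $M\mI-\mB_0$ is the adjacency matrix of the
core plus a non-negative diagonal, and the ports are at distance
$q\log_2n+1$ from $z$. Counting one walk gives $\nu\ge M^{-q\log_2n-2}$. So
$\xi\le\nu^2/n^3$ by the choice of $\ell$, and \eqref{eq:res} holds with
$\alpha=(\mB_0^{-1})_{zz}$ and $\beta=\xi\nu^2$.

\emph{Changing the tails.}
Eliminating a tail subtracts its value from the diagonal entry at $z_v$. Let
$\Phi(\dd)$ be the value at $o$ when these tail values are replaced by
$p_L+d_v$, and put $\delta=\delta_L$. On the region where all
$d_v\le\delta$, the matrix being inverted is positive definite, so $\Phi$ is
non-decreasing in each $d_v$. If $\|\dd\|_\infty\le2n\delta$, the Neumann
series gives
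\begin{equation}\label{eq:expand}
\Phi(\dd)=g(X_0)+y^2\sum_vd_v+y^2\sum_{u,v}d_ud_v\mR_{z_uz_v}
+O(y^2n^4\delta^3).
\end{equation}
By the choice of $L$ we have $n^4\delta=o(\beta)$. Set
\[
\Delta=y^2\delta^2\beta,\qquad
a=g(X_0)+y^2(k\delta+k\alpha\delta^2)+\big(k(k-1)-\tfrac12\big)\Delta .
\]
Then $a\le w+o(1)$ and $a-\Delta\ge g(X_0)+y^2k\delta$. Consider an induced
subgraph of $X$ on at most $r_X$ vertices, and let $S\subseteq V(\Gamma)$
index its tips. There are three cases.

Suppose first that it contains $X_0$. By monotonicity we may assume $|S|=k$.
By \eqref{eq:res} and \eqref{eq:expand}, its value is
$a+(2e(S)-k(k-1)+\frac12+o(1))\Delta$. This is at least $a$ if $S$ is a
clique, and at most $a-\Delta$ otherwise.

Suppose next that it omits a vertex of $X_0$ outside the tails. That vertex is
at distance $O(\ell')$ from $o$. So the value is at most
$g(X)-M^{-O(\ell')}\le g(X_0)+O(n\delta)-M^{-O(\ell')}$, which is below
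$g(X_0)$ by the choice of $L$.

In the remaining case, the only vertices of $X_0$ omitted are $j_v$ vertices
from each tail $v$, with $j=\sum_vj_v\ge1$ and $|S|\le k+j$. If $j>n$, restore
vertices until $j=n$; the inequality $|S|\le k+j$ still holds. A tail with
$j_v\ge1$ has value at most $p_{L-j_v}\le p_L-2j_v\delta$, by
\eqref{eq:delta}. So the value is at most $\Phi(\dd)$, where
$d_v=([v\in S]-2j_v)\delta$. Since $\sum_vd_v\le(k-1)\delta$,
\eqref{eq:expand} bounds it by
$g(X_0)+y^2(k-1)\delta+O(y^2n^3\delta^2)<a-\Delta$.
\end{proof}

We turn to the tuning. The coarse step is Shearer's greedy
caterpillar~\cite{Sh}. We include a proof because we need exponential
convergence.

\begin{lemma}[Coarse tuning]\label{lem:coarse}
For $\tau\in[1/\theta,M]$ and $m\ge1$ there is an explicit rooted tree $C$ of
depth at most $m$, with $O(m)$ vertices, such that
$0\le\tau-g(C)\le O(2^{-\Omega(m)})$ and $M-\lambda(C)\ge2^{-O(m)}$.
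\end{lemma}
\begin{proof}
Let $u=1/\theta+1/M<\theta$ and $t_0=\tau$. Given $t_i\ge1/\theta$, choose the
integer $j_i\in[0,M^2]$ for which
\[
t_{i+1}=M-1/t_i-j_i/M\in[1/\theta,u).
\]
Let $C$ be the path $v_0,\ldots,v_{m-1}$, rooted at $v_0$, with $j_i$ leaves
attached to $v_i$. Let $h_i$ be the value of the subtree at $v_i$, and put
$h_m=0$. Downward induction with Lemma~\ref{lem:join} shows that
$h_i=f(j_i/M+h_{i+1})$ is defined and at most $t_i=f(j_i/M+t_{i+1})$. Moreover
$t_i-h_i=t_ih_i(t_{i+1}-h_{i+1})$. Hence
$0\le\tau-g(C)\le u\prod_{i<m}t_i^2$.

Split $t_1,\ldots,t_{m-1}$ into runs, starting a new run at $t_{i+1}$ whenever
$j_i\ge1$. Within a run, $t_i=f(t_{i+1})\le t_{i+1}$. In the first run, the
term $j$ places before the end is at most $f^j(u)$, which tends to
$1/\theta<1$. So the product over this run is at most a constant times a
decreasing exponential in its length. A later run $t_a,\ldots,t_b$ has
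$t_a\le M-1/M-1/u$, and so
\[
t_at_b\le u(M-1/M)-1=1-\frac{\theta^4-\theta^2-1}{\theta^2(\theta^2+1)^2}
=:c_1<1 .
\]
For $a\le i<j\le b$ we have
$1-t_{i+1}t_{j-1}=(t_{j-1}/t_i)(1-t_it_j)$, with $t_{j-1}\ge t_i$. Moving
inward from the two ends gives $t_it_{a+b-i}\le c_1$ throughout the run, so
$\prod_{i=a}^bt_i^2\le c_1^{b-a+1}$. This proves the first bound.

Adjacent entries of the Perron vector $\xx$ of $C$ differ by a factor of at
most $M$, so $x_{v_0}^2\ge M^{-2m}/|C|$. The second bound follows from
$M\ge g(C)\ge x_{v_0}^2/(M-\lambda(C))$.
\end{proof}

The fine step changes the value by rearranging paths. Its error is about the
square of the least effect of a single vertex.

\begin{lemma}[Fine tuning]\label{lem:fine}
There is an integer constant $b$ such that the following holds for all large
powers of two $N$, with $\eta=\theta^{-bN}$. Given $\tau\in[w+1/\theta,M]$,
one can construct rooted trees $F,C$ with $N^{O(1)}$ vertices and spectral
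radii at most $M-2^{-O(N)}$, such that
\begin{enumerate}\itemsep0pt
\item[(i)] $0\le\tau-g(F)-g(C)\le\eta^4N^{O(1)}$;
\item[(ii)] deleting any vertex of $F$ or $C$ lowers $g(F)+g(C)$ by at least
$\eta^2N^{-O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{switch of scale $i$} is a tree with two possible states,
\[
\text{off: }(P_i*P_{i+1})*(P_i*P_{i+1}),\qquad
\text{on: }(P_i*P_i)*(P_{i+1}*P_{i+1}).
\]
Since $\phi(2p_i)+\phi(2p_{i+1})-2\phi(p_i+p_{i+1})=\Theta(\delta_i^2)$,
turning it on raises its value by $\Theta(\theta^{-4i})$. Let $b-1$ be a power
of two, chosen below, and let $N\ge b$. Let $F$ be the fan of $(b-1)N^2$
switches, $N$ of each scale $i$ with $N\le i<bN$. It is tame in every state.

The tree $F$ is a fan of paths, of height $O(\log N)$. Regard $g(F)$ as a
function of the values of these paths, each ranging over
$[p_{N-1},1/\theta]$. This interval has length $O(\theta^{-2N})$, so all the
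values at any one level of the fan lie in a common interval of length
$N^{O(1)}\theta^{-2N}$. The derivative of $g(F)$ with respect to the value of
a path or a switch is a product of values of $\phi'$, one for each level above
it. Hence all these derivatives are $\Theta(\omega)$ for a single number
$\omega$ with $N^{-O(1)}\le\omega\le N^{O(1)}$.

It follows that, whatever the other states are, turning on a switch of scale
$i$ raises $g(F)$ by between $c_2\omega\theta^{-4i}$ and
$c_3\omega\theta^{-4i}$, for positive constants $c_2,c_3$. Deleting a vertex
of $F$ removes or cuts off the last vertex of some path, so it lowers $g(F)$
by $\Omega(\omega\delta_{bN})=\Omega(\omega\eta^2)$.

Start with all switches off. Apply Lemma~\ref{lem:coarse} to the target
$\tau-g(F)$, with $m=O(N)$ large enough that the \emph{deficit}
$\tau-g(F)-g(C)$ is at most $\theta^{-5N}$. The choice of $m$ does not depend
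on $b$, so we can choose $b$ with $M^{-2m-1}\ge\eta^2$. This proves (ii).

Now visit the switches in order of increasing scale, and turn each on if the
deficit stays non-negative. We claim that the deficit is at most
$c_3\omega\theta^{-4(i-1)}$ when scale $i$ begins. This holds for $i=N$. If it
holds for $i$, then some switch of scale $i$ is refused, because
$Nc_2>c_3\theta^4$. From then on the deficit is below
$c_3\omega\theta^{-4i}$. This proves the claim, and the last scale gives (i).
\end{proof}

\begin{theorem}[NP-complete and no FPTAS above $M_*$]\label{thm:NP}
For every algebraic $M>3/\sqrt2$, the problem $\spca_M$ is NP-complete.
Moreover, for some constant $c$ it is NP-hard to distinguish
$\opt(G,r)\ge M$ from $\opt(G,r)\le M-|G|^{-c}$.
\end{theorem}
\begin{proof}
The witness test of the previous section shows membership in NP. Take
$X,r_X,a,\Delta$ from Lemma~\ref{lem:encode}. Choose a power of two
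$N=\Theta(\log n)$ large enough that $\eta=\theta^{-bN}\le\Delta/n$. Let $X'$
be $X$ lengthened by $t=3bN/2$, and put $\psi=f^t$. Then
$\psi'=\Theta(\eta^3)$ on $[0,2w]$. Apply Lemma~\ref{lem:fine} with
\[
\tau=M-\psi(a-\Delta/2)=\theta+o(1),
\]
which is allowed because $w+1/\theta<\theta$. Form $G$ by joining a new vertex
to the roots of $X'$, $F$ and $C$, and let $r=|G|-|X|+r_X$. The construction
takes polynomial time. For an induced subgraph of $G$, let $\sigma$ be the sum
of the values of its parts in $X'$, $F$ and $C$.

If $\Gamma$ has a $k$-clique, take the subgraph of $X$ given by
Lemma~\ref{lem:encode} together with all vertices outside $X$. Then
\[
\sigma\ge\psi(a)+\tau-\eta^4N^{O(1)}
=M+\Omega(\eta^3\Delta)-\eta^4N^{O(1)}\ge M,
\]
and Lemma~\ref{lem:join} gives $\opt(G,r)\ge M$.

Suppose that there is no $k$-clique, and let $|S|\le r$. Each of $X',F,C$ has
spectral radius at most $M-n^{-O(1)}$, so we may assume that $S$ contains the
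new vertex. If $S$ omits a vertex of $F$ or $C$, then
\[
\sigma\le\psi(w)+\tau-\eta^2N^{-O(1)}\le M+O(\eta^3)-\eta^2N^{-O(1)} .
\]
Otherwise $S$ either omits one of the $t$ lengthening vertices or has at most
$r_X$ vertices in $X$. Its part in $X'$ then has value at most $\psi(0)$ or
$\psi(a-\Delta)$, respectively, so
$\sigma\le\psi(a-\Delta)+\tau=M-\Omega(\eta^3\Delta)$. In all cases
$\sigma\le M-n^{-O(1)}$, and Lemma~\ref{lem:join} gives
$\lambda(G[S])\le M-n^{-O(1)}$.
\end{proof}

\section{Inapproximability at Fixed Variance}

We now ask how much variance can be recovered when $M$ is attainable. Here $M$
may be any positive real number. An \emph{$(M,M')$-algorithm} runs in
polynomial time and, whenever $\opt(G,r)\ge M$, returns a set $S$ with
$|S|\le r$ and $\lambda(G[S])\ge M'$. Define
\[
\rho(H)=\sup\{\lambda(T):T\text{ is a tree that folds into }H\},\qquad
s(M)=\inf\{\rho(H):\lambda(H)\ge M\}.
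\]
For connected $H$, the trees that fold into $H$ are the finite subtrees of its
universal cover, so $\rho(H)$ is the spectral radius of that cover. We will
show that $s$ separates the easy pairs $(M,M')$ from the hard ones.

In a $D$-regular graph, possibly with parallel edges, the \emph{expansion} of
a set $Z$ is the number of edges leaving $Z$ divided by $D|Z|$.
\problem{$\sse(\eta,\delta)$ (small-set expansion)}
{A regular graph $\Gamma$ on $N$ vertices.}
{Does some set of $\delta N$ vertices have expansion at most $\eta$ (yes), or
does every such set have expansion at least $1-\eta$ (no)?}
The Small-Set Expansion Hypothesis of Raghavendra and Steurer~\cite{RS} says
that for every $\eta>0$ there is $\delta>0$ for which $\sse(\eta,\delta)$ is
NP-hard. Our reduction is randomized, so by \emph{SSEH} we mean this
hypothesis together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The link to
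expansion is that a graph must have surplus edges in order to beat its
universal cover.

\begin{lemma}\label{lem:density}
Let $\gamma\ge0$. If $F$ folds into $H$ and $e(X)\le(1+\gamma)|X|$ for all
$X\subseteq V(F)$, then $\lambda(F)\le(1+\gamma)\rho(H)$.
\end{lemma}
\begin{proof}
Suppose first that $F$ is connected with exactly one cycle, a case that also
appears in~\cite{HR}. Delete an edge $uv$ of the cycle, take $j$ copies of the
resulting tree, and join $u$ in each copy to $v$ in the next. This tree folds
into $F$, hence into $H$. Repeating the Perron vector of $F$ on each copy and
letting $j\to\infty$ gives $\lambda(F)\le\rho(H)$.

In general, consider the bipartite incidence graph between the edges and the
vertices of $F$. By the hypothesis and max-flow min-cut, it has a fractional
matching that covers each edge of $F$ to extent $1/(1+\gamma)$. This is a
convex combination of integral matchings. The edges of $F$ covered by an
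integral matching form a graph with at most one cycle in each component. So
$\mA_F/(1+\gamma)$ is a convex combination of adjacency matrices of spectral
radius at most $\rho(H)$.
\end{proof}

\begin{theorem}[Optimal approximation]\label{thm:curve}
Let $M>\epsilon>0$. There is an $(M,s(M)-\epsilon)$-algorithm. Under SSEH,
there is no $(M-\epsilon,s(M)+\epsilon)$-algorithm.
\end{theorem}
\begin{proof}
The algorithm tries all sets whose size is at most $r$ and at most a constant
depending on $M$ and $\epsilon$. To see that this suffices, let $H$ be an
optimal subgraph, so that $\rho(H)\ge s(M)$. If $H$ has a vertex of degree at
least $s(M)^2$, then a star of bounded size in $H$ works. Otherwise take a
tree $T$ folding into $H$ with $\lambda(T)\ge s(M)-\epsilon/2$. Root it,
classify its edges by depth modulo $j=\lceil2s(M)/\epsilon\rceil$, and delete
the class that contributes least to the quadratic form of its Perron vector.
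Some remaining component has spectral radius at least
$(1-1/j)\lambda(T)\ge s(M)-\epsilon$. Its degree and depth are bounded, so its
image in $H$ has bounded size, and Lemma~\ref{lem:fold} applies.

For the lower bound, suppose that $\mathcal A$ is an
$(M-\epsilon,s(M)+\epsilon)$-algorithm. Fix a connected graph $H$ on $h$
vertices with $\lambda(H)\ge M$ and $\rho(H)\le s(M)+\epsilon/2$. Choose
$\gamma,\zeta,\eta\in(0,1)$, in this order, so that with $c=2h/\zeta$,
\begin{gather*}
(1+\gamma)\rho(H)<s(M)+\epsilon,\qquad 2h^2\gamma\le\epsilon/2,\qquad
3^h\zeta^{\gamma/2}\le1/2,\\
\eta M\le\epsilon/2,\qquad hc^2\eta\le\gamma^2/2 .
\end{gather*}
We solve $\sse(\eta,\delta)$ in randomized polynomial time for every fixed
$\delta$.

\emph{The reduction.}
Let $\Gamma$ be $D$-regular and put $m=DN^2$. The graph $G$ has a \emph{cloud}
$V_{a,v}$ of $m$ vertices for each $a\in V(H)$ and $v\in V(\Gamma)$. For each
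edge $ab$ of $H$, fix a perfect matching between $\bigcup_vV_{a,v}$ and
$\bigcup_vV_{b,v}$ that has $m/D$ edges from $V_{a,u}$ to $V_{b,v}$ for each
directed edge $(u,v)$ of $\Gamma$. Permute the ends of this matching uniformly
at random within each cloud, independently for all clouds and matchings. The
union $G$ of the matchings folds into $H$. Put $r=h\delta Nm$.

Start with $X=\emptyset$. While $|X|\le\gamma r$, run $\mathcal A$ on
$(G-X,r)$, and use a maximum flow computation to look for a subset $X'$ of its
output with $e(X')>(1+\gamma)|X'|$. If $\mathcal A$ returns no set of size at
most $r$, or there is no such $X'$, answer no. Otherwise add $X'$ to $X$. If
the loop ends, answer yes. In that event
\begin{equation}\label{eq:dense}
\gamma r<|X|\le2r,\qquad e(X)>(1+\gamma)|X| .
\end{equation}

\emph{Yes instances.}
Let $Z$ have size $\delta N$ and expansion at most $\eta$, and let $\xx$ be
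the Perron vector of $H$. Put the entry $x_a$ on all of $V_{a,v}$ for $v\in
Z$, and zero elsewhere. This vector is $r$-sparse, with squared norm $\delta
Nm$ and quadratic form at least $(1-\eta)M\delta Nm$. Deleting at most $\gamma
r$ vertices lowers the form by at most $2h\gamma r=2h^2\gamma\delta Nm$. So
$\opt(G-X,r)\ge M-\epsilon$ in every round. The output of $\mathcal A$ has
spectral radius above $(1+\gamma)\rho(H)$, so $X'$ exists by
Lemma~\ref{lem:density}. We answer yes.

\emph{No instances.}
We show that, with probability $1-o(1)$, no set $X$ satisfies
\eqref{eq:dense}. Given $X$, call a cloud \emph{heavy} if it contains more
than $\zeta m$ vertices of $X$, and \emph{light} otherwise. If $|X|\le2r$,
the heavy clouds lie over a set $Z\subseteq V(\Gamma)$ of size at most
$c\delta N$. Enlarge $Z$ to size $\delta N$ if it is smaller. A random subset
of $Z$ of size $\delta N$ contains any given edge inside $Z$ with probability
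at least $1/(2c^2)$. So $Z$ contains at most $2c^2\eta D\delta N$ directed
edges. If \eqref{eq:dense} holds, the number of edges between heavy clouds is
therefore at most $hc^2\eta r\le\gamma|X|/2$.

Thus more than $(1+\gamma/2)|X|$ edges of $G[X]$ have an end in a light cloud.
Some component of the graph formed by these edges has $j$ vertices and more
than $(1+\gamma/2)j$ edges. It contains a spanning tree and
$\lfloor\gamma j/2\rfloor+2$ extra edges. Each extra edge can be directed into
a cloud that contains at most $\min\{\zeta m,j\}$ vertices of the tree.

We bound the probability that $G$ contains any such configuration. Describe it
by a root and by stating, for each tree vertex in breadth-first order and each
matching at that vertex, whether the matching edge leads to a child, is an
outgoing extra edge, or is neither. There are at most $hNm\,3^{hj}$
descriptions. Fix one, expose its tree edges, and then expose its extra edges
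one at a time, stopping if the description fails. Each extra edge must be new.
Conditional on the cloud it enters, its head is uniform among the vertices of
that cloud whose edge in this matching is still unexposed. All exposed edges
have their ends in the tree. So, if the cloud contains $i$ tree vertices, the
head is in the tree with probability at most $i/m$. Each extra edge therefore
behaves as required with conditional probability at most $\min\{\zeta,j/m\}$.
The union bound is
\[
\sum_{j\ge1}hNm\,3^{hj}\,(j/m)^2\,\zeta^{\gamma j/2-1}=O(N/m)=o(1).\qedhere
\]
\end{proof}

It remains to evaluate $s$. The second part of the next lemma resembles the
bounds of Hoory~\cite{Hoo} and Jiang~\cite{J}, and like them it averages over
non-backtracking walks. Here the spectral radius takes the place of the
average degree.

\begin{lemma}\label{lem:s}
\textnormal{(i)} For every $M>M_*$ there is a graph $H$ with
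$\rho(H)<M<\lambda(H)$.

\noindent\textnormal{(ii)} For $M\ge3$ we have
$2\sqrt{M-1}\le s(M)\le2\sqrt{\lceil M\rceil-1}$.
\end{lemma}
\begin{proof}
(i) We use the notation of Section~\ref{sec:red}; the existence statement in
Lemma~\ref{lem:coarse} holds for all real $M>M_*$. Subdivide each edge of the
complete graph $K_4$ with $2t+1$ new vertices, and join the middle one to the
root of a new copy of a tree $C$ of value $\tau<M-2p_t$. Call the result $H$.
The Schur complement of $M\mI-\mA_H$ onto the four original vertices is
\[
(M-3p_t-3\beta)\mI-\beta\mA_{K_4},\qquad
\beta=\frac{(p_1\cdots p_t)^2}{M-2p_t-\tau}.
\]
Note that $M-3p_t>M-3/\theta>0$. As $\tau$ runs over $[1/\theta,M-2p_t)$, the
number $\beta$ increases continuously from $O(\theta^{-2t})$ to infinity. So
for large $t$, Lemma~\ref{lem:coarse} supplies a tree $C$ for which
\[
(3+2\sqrt2)\beta<M-3p_t<6\beta .
\]
The right inequality gives $\lambda(H)>M$. The universal cover of $H$ is the
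infinite $3$-regular tree with the same gadget on each edge. Take finitely
many vertices of that $3$-regular tree, together with their incident gadgets.
The Schur complement has the form above, with $K_4$ replaced by a forest of
spectral radius at most $2\sqrt2$. By the left inequality it is positive
definite. With $H$ fixed, the strict inequalities used here persist when $M$
is replaced by a slightly smaller number. Hence $\rho(H)<M$.

(ii) The upper bound follows from $\rho(K_{d+1})=2\sqrt{d-1}$. For the lower
bound, let $H$ be connected with $\lambda=\lambda(H)\ge3$ and Perron vector
$\xx$, and fix $t>\rho(H)$. For a directed edge $(u,v)$, consider the tree of
non-backtracking walks of length at most $j$ that start at $v$ and do not
first step to $u$. Its value, computed with $t$ in place of $M$, is
non-decreasing in $j$ and at most $1/(t-\rho(H))$. The limits $g_{uv}>0$
satisfy
\[
t=1/g_{uv}+\sum_{w\sim v,\ w\ne u}g_{vw}.
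\]
Multiply by $x_ux_v$ and sum over all directed edges. By the AM--GM
inequality,
\[
t\lambda=\sum_{(v,w)}\Big(\frac{x_vx_w}{g_{vw}}
+g_{vw}\,x_v(\lambda x_v-x_w)\Big)
\ge2\sum_{(v,w)}x_vx_w\sqrt{\lambda x_v/x_w-1}.
\]
Pair each directed edge with its reverse. Put
$a=x_v/x_w\in[1/\lambda,\lambda]$ and $z=a+1/a$. Then
\[
\Big(\sqrt{\lambda a-1}+\sqrt{\lambda/a-1}\Big)^2
=\lambda z-2+2\sqrt{\lambda^2+1-\lambda z}.
\]
The right side is concave in $z\in[2,\lambda+1/\lambda]$. Its values at the
two ends are $4(\lambda-1)$ and $\lambda^2-1\ge4(\lambda-1)$. Therefore
$t\lambda\ge2\sqrt{\lambda-1}\sum_{(v,w)}x_vx_w=2\lambda\sqrt{\lambda-1}$,
and so $\rho(H)\ge2\sqrt{\lambda-1}$.
\end{proof}

Apply Theorem~\ref{thm:curve} at the variance $\lambda(H)$, with $H$ from
part (i), and at integer variances using part (ii). This gives the following.

\begin{corollary}[No PTAS above $M_*$]\label{cor:final}
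Assume SSEH. For every $M>3/\sqrt2$ there is $\epsilon>0$ such that no
$(M,M-\epsilon)$-algorithm exists. For every integer $d\ge3$ and every
$0<\epsilon<1$, there is a $(d,\,2\sqrt{d-1}-\epsilon)$-algorithm but no
$(d-\epsilon,\,2\sqrt{d-1}+\epsilon)$-algorithm.
\end{corollary}

\end{document}
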